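# Polylogarithmic Communication per Constraint for Coupled Constrained Convex Optimization in Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits $m$ agents must exchange to solve a convex program in $n$ variables whose objective, $p$ inequality constraints and $q$ equality constraints are all sums of private local functions. No agent can check such a constraint alone. Existing methods transmit all constraint values at every iteration, and a cutting-plane method needs $\tilde O(n^2+np)$ bits per agent. We give a randomized primal-dual algorithm that needs $\tilde O(n^2+p)$ bits per agent, with polylogarithmic dependence on the accuracy and on $q$. It requires no smoothness, strong convexity or Slater point, and it runs on directed time-varying networks. The same bound holds when the constraints are replaced by convex losses of the coupled sums. We also prove that every protocol needs $\Omega(mp/\log m)$ bits in total. Hence, for $p\ge n^2$, the communication complexity on a fixed network is $\tilde\Theta(mp)$.

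**Keywords:** Distributed optimization, coupled constraints, time-varying networks, communication complexity, sketching.

## 1 Introduction

A network of $m$ agents wishes to solve the problem posed by Gong and Zhang [1]:
$$
\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad h(x)=\sum_{i=1}^m h_i(x)\in\mathbb R^p_-\times\{0_q\}. \tag{1}
$$
The set $\mathcal X\subset\mathbb R^n$ is public, while $f_i$ and $h_i=(h_i^1,\dots,h_i^{p+q})$ belong to agent $i$. We also treat the problem with coupled costs
$$
\min_{x\in\mathcal X}\ F(x)=\sum_{j=0}^{p}\phi_j\big(h^j(x)\big),\qquad h^j=\sum_{i=1}^m h_i^j, \tag{2}
$$
where the $\phi_j$ are public convex functions of one variable.

The number $p$ is often much larger than $n$. A shared capacity may be imposed in every time slot and every scenario. In learning from data whose features are split among agents, there is one coupled term per sample. The main expense is then the vector $h(x)$, which changes whenever $x$ moves and has to be summed over the network. We ask how many times a vector of this length must cross the network. The answer is a polylogarithmic number of times, in every dimension.

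### 1.1 Related Work

Distributed primal-dual methods for coupled constraints were developed in [2, 3]. Gong and Zhang [1] proposed a push-pull version for unbalanced time-varying digraphs, and identified its slow convergence as a point to improve. Recent results include an $O(1/k)$ dual rate on time-varying digraphs under strong convexity [4] and optimal first-order bounds for affine coupling [5]. In these methods, each iteration sends at least one number per coupled constraint.

Tsitsiklis and Luo [6] initiated the study of bit complexity. Without coupled constraints, their cutting-plane protocol uses $\tilde O(n^2)$ bits. Summing all constraint values at each query extends it to (1), at a cost of $\tilde O(n(n+p+q))$ bits per agent. We know of no better published dependence on $p$ for general convex data at high accuracy. Bounds almost independent of $p$ are available for linear programs in which each constraint is held entirely by one agent [7, 8]. In that model a violation can be detected locally, which is impossible in (1).

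One can also try to read fewer constraints. Clarkson's method [9] still makes order $n$ complete scans. Uniform sampling helps when many constraints are nearly active [10]. In general, minimizing a maximum of $p$ normalized Lipschitz functions in high dimension takes $\Omega(p\varepsilon^{-2/3})$ individual evaluations [11].

The closest idea known to us is due to van den Brand, Lee, Sidford and Song [12]. They use heavy-hitter sketches to update the slacks of a tall linear program lazily within an interior-point method. Their result concerns running time for centrally stored affine data. Cutting planes and barriers were combined for a different problem in [13].

We use several known tools: averaging under a potential function [14], the entropic barrier [15], precision sampling [16], CountSketch [17], search with log-concave densities [18], and symmetrization for lower bounds [19].

### 1.2 Main Contribution

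First, we solve (1) with $\tilde O(n)$ network sums of $\tilde O(n+p/n)$ bits each. Up to logarithms, as many as $n^2$ coupled inequalities and any number of coupled equalities therefore add nothing to the cost of the unconstrained cutting-plane protocol. Second, we obtain the same bound for (2), which covers logistic regression, support vector machines and quantile regression with split features. Third, we prove that the dependence on $p$ is optimal up to logarithms among all randomized protocols.

The new ingredient is a dichotomy. At a query point, consider the rate at which the coupled sums would make the current multipliers out of date. If this rate is small relative to the Lagrangian gap, a potential function decreases enough to pay for updating the multipliers. If it is large, a small sample of the coupled terms yields a randomized cut.

### 1.3 Organization of This Paper

Section 2 fixes the model and constructs the algorithm. Section 3 states and proves the upper and lower bounds. Section 4 gives an example, and Section 5 lists what remains open. Two lemmas are proved in the appendices.

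## 2 Algorithm

### 2.1 Notations and Notion

We write $\|\cdot\|$ for the Euclidean norm, $|v|$ for the maximum norm of $v\in\mathbb R^2$, and $a_+=\max\{a,0\}$. Logarithms are natural. The uniform distribution on a compact convex set is taken in its affine hull.

As usual in communication complexity, local computation is exact and free, and the agents share a string of random bits. Messages are finite bit strings. The agents know their labels and the parameters in the assumptions below. The network at round $t$ is a digraph $G(t)$ on $\{1,\dots,m\}$.

**Assumption 1 (Periodical Strong Connectivity).** For some integer $B\ge1$, the union of any $B$ consecutive graphs $G(t)$ is strongly connected.

**Definition 1 ($\varepsilon$-Solution).** A point $x\in\mathcal X$ is an $\varepsilon$-solution of (2) if $F(x)\le F^*+\varepsilon$. It is an $\varepsilon$-solution of (1) if $f(x)\le f^*+\varepsilon$, $h^j(x)\le\varepsilon$ for $j\le p$, and $|h^j(x)|\le\varepsilon$ for $j>p$. Here $F^*$ and $f^*$ are the optimal values.

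**Definition 2 (Network Sum).** In a network sum, each agent supplies an integer vector and all agents learn the exact total. Its size is the number of bits reserved to write any partial sum.

Our algorithm communicates only through network sums.

**Lemma 1.** On a known, fixed, strongly connected digraph, a network sum of size $s$ costs at most $2(m-1)s$ bits in total. Under Assumption 1, with messages of at most $b$ bits, it takes at most $m(m-1)B\lceil s/b\rceil$ rounds.

*Proof.* In the first case, add along a spanning in-tree and broadcast along a spanning out-tree with the same root. In the second case, a message repeated by all agents who know it reaches a new agent in every $B$ rounds. It therefore reaches everyone in $(m-1)B$ rounds. The agents in turn add their vectors to the partial sum and flood the result in $\lceil s/b\rceil$ pieces. ∎

### 2.2 Saddle Point Problem

**Assumption 2 (Convexity and Boundedness).** Let $L\ge1$.

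1. The set $\mathcal X$ is compact and convex, with diameter at most $D$.
2. Every local function is convex and bounded in absolute value by $L$ on $\mathcal X$. At each point of $\mathcal X$ its owner can compute a subgradient of norm at most $L$. For an affine function this is the gradient.
3. In (1), the local equality functions are affine and a feasible point exists.
4. In (2), each $\phi_j:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz. It is nondecreasing unless all the $h_i^j$ are affine.

Problem (1) will be reduced to (2), so we work with (2) and normalize $\phi_j(0)=0$. Put $P=p+1$ and $U=PmL^2$. Then $|F|\le U$ on $\mathcal X$.

A multiplier for term $j$ is an affine minorant of $\phi_j$. Define the compact convex set
$$
\Lambda_j=\{\lambda\in\mathbb R^2:\ \lambda_1\zeta+\lambda_2\le\phi_j(\zeta)\ \text{ for all }\zeta\in\mathbb R,\quad \lambda_2\ge-2mL^2\}
$$
and its support function $\sigma_j(y)=\max_{\lambda\in\Lambda_j}\langle\lambda,y\rangle$. Every tangent to $\phi_j$ at a point of $[-mL,mL]$ belongs to $\Lambda_j$. Hence
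$$
\sigma_j(\zeta,1)\le\phi_j(\zeta),\qquad\text{with equality if }|\zeta|\le mL. \tag{3}
$$
Thus (2) is the saddle point problem
$$
\min_{x\in\mathcal X}\ \max_{\lambda^j\in\Lambda_j}\ \sum_j\big\langle\lambda^j,(h^j(x),1)\big\rangle .
$$

We smooth each $\sigma_j$ as in [15]. With $\lambda$ uniform on $\Lambda_j$, let
$$
\psi_j(y)=\log\mathbb E\,e^{\langle\lambda,y\rangle}.
$$
The gradient and Hessian of $\psi_j$ at $y$ are the mean and covariance of the log-concave distribution on $\Lambda_j$ with density proportional to $e^{\langle\lambda,y\rangle}$. Recall that affine images of log-concave distributions are log-concave.

**Lemma 2.** Let $\xi$ be a real log-concave random variable with mean $0$ and variance $1$. Then:

1. $\Pr(\xi\ge t)\ge 1/e-t$ for $t\ge0$.
2. $\mathbb E(e^{s\xi}-1)^2\le25s^2$ for $|s|\le1/4$.

*Proof.* By [20, Lemmas 5.4, 5.5 and 5.7], $\Pr(\xi\ge0)\ge1/e$, the density of $\xi$ is at most $1$, and $\Pr(|\xi|>t)\le e^{1-t}$. The first two facts give part 1. The third gives $\mathbb E|\xi|^d\le e\,d!$. Since $(e^t-1)^2\le e^{2|t|}-1-2|t|$, we obtain
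$$
\mathbb E(e^{s\xi}-1)^2\le e\sum_{d\ge2}(2|s|)^d\le8es^2\le25s^2.\qquad∎
$$

**Lemma 3.** Let $y,g,\Delta\in\mathbb R^2$ and $W=\nabla^2\psi_j(y)^{1/2}$. Then:

1. $\sigma_j(g)\ge\langle\nabla\psi_j(y),g\rangle+\frac13\|Wg\|$.
2. If $\|W\Delta\|\le1/4$, then $\langle\nabla\psi_j(y+\Delta)-\nabla\psi_j(y),g\rangle\le5\|W\Delta\|\,\|Wg\|$.
3. $\psi_j(y)\ge\sigma_j(y)-1-2\log(1+\|y\|\operatorname{diam}\Lambda_j)$.

*Proof.* Let $\lambda$ have density proportional to $e^{\langle\lambda,y\rangle}$ on $\Lambda_j$. Put $X=\langle\lambda-\mathbb E\lambda,g\rangle$ and $Y=\langle\lambda-\mathbb E\lambda,\Delta\rangle$. Their standard deviations are $\|Wg\|$ and $\|W\Delta\|$.

By Lemma 2(1), $X\ge\|Wg\|/3$ with positive probability, which proves part 1.

The left side of part 2 equals $\mathbb E[X(e^Y-1)]/\mathbb Ee^Y$, and the denominator is at least $1$. Apply the Cauchy–Schwarz inequality and Lemma 2(2).

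For part 3, shrink $\Lambda_j$ toward a maximizer of $\langle\cdot,y\rangle$ by the factor $t=(1+\|y\|\operatorname{diam}\Lambda_j)^{-1}$. The resulting set has uniform measure at least $t^2$, and $\langle\lambda,y\rangle\ge\sigma_j(y)-1$ on it. ∎

### 2.3 Design of Distributed Algorithm

Fix an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,1/2)$. Let
$$
\ell=\log\frac{2mn(p+q+1)L(1+D)}{\varepsilon\delta},
$$
with $q=0$ for problem (2). The notation $\tilde O$ hides a fixed power of $\ell$. For a sufficiently large absolute constant $C$, set
$$
\begin{gathered}
c=\lceil C\ell\rceil,\qquad \nu=\frac\varepsilon5,\qquad k=c+\Big\lceil\frac Pn\Big\rceil,\qquad \kappa=\frac1{40000\,c},\\
\theta=\frac{\kappa}{1280\,c},\qquad R=\Big\lceil\frac{2Pc}{\theta\kappa k}\Big\rceil,\qquad T=400nc.
\end{gathered}
$$
Algorithm 1 receives a level $\gamma\in[-U,U]$ and looks for a point with $F\le\gamma+\nu$. We later bisect on $\gamma$.

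**State.** The primal state is a public log-concave weight function $w$ on $\mathcal X$. The query point $x$ is the mean of the distribution $\mu$ with density proportional to $w$.

The dual state consists of accumulated vectors $y^j\in\mathbb R^2$. The first coordinate of $y^j$ is a sum of private shares, and the second is public. All agents know a possibly outdated copy $\hat y^j$ of $y^j$, and hence the matrix $W_j=\nabla^2\psi_j(\hat y^j)^{1/2}$.

**Local evaluation.** Agent $i$ rounds $h_i^j(x)$ toward zero to a multiple $\tilde h_i^j$ of $\nu/(PLm)$, and computes a subgradient $g_i^j$ at $x$. Write $\tilde h^j=\sum_i\tilde h_i^j$ and $g^j=\sum_ig_i^j$, and define
$$
\eta^j(z)=\big(\tilde h^j+\langle g^j,z-x\rangle,\ 1\big),\qquad v^j=W_j\eta^j(x).
$$
These sums are in general unknown to the agents. By (3) and Assumption 2,
$$
\sum_j\sigma_j(\eta^j(z))\le F(z)+\nu\qquad(z\in\mathcal X). \tag{4}
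$$

**Draws.** At a scale $\beta>0$, call $j$ *heavy* if $\beta|v^j|\ge1$, and *light* otherwise. A *draw* at scale $\beta$ is the set
$$
H=\{j:\ \beta\,2^{G_j}|v^j|\ge1\},
$$
where the $G_j$ are fresh, independent, public random integers with $\Pr(G_j\ge d)=2^{-d}$ for $d=0,1,\dots$. Put $\pi_j=\Pr(j\in H)$. Heavy indices have $\pi_j=1$. For a light index, $\pi_j$ is the largest power of two not exceeding $\beta|v^j|$, or zero if $v^j=0$. Thus
$$
\tfrac12\beta|v^j|\le\pi_j\le\beta|v^j|\qquad(j\text{ light}). \tag{5}
$$
Appendix A shows how two short network sums reveal $H$ and the values $\tilde h^j$, $j\in H$.

**Two affine functions.** For heavy $j$, let $\lambda^j$ maximize $\langle\cdot,\eta^j(x)\rangle$ over $\Lambda_j$, with a fixed rule for ties. For light $j$, let $\lambda^j=\nabla\psi_j(\hat y^j)$. Define
$$
a(z)=\sum_j\langle\lambda^j,\eta^j(z)\rangle-\gamma,\qquad
r(z)=\nu+\frac13\sum_{j\in H,\ j\text{ light}}\frac{\langle v^j,W_j\eta^j(z)\rangle}{\pi_j\|v^j\|}. \tag{6}
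$$
The function $a$ is the linearized Lagrangian minus the level. The function $r$ is a sampled estimate of a gain available from better multipliers.

Once the draw is known, each of these functions is a public constant plus a sum of locally known affine functions. Each agent rounds its $n+1$ coefficients, in the variable $z-x$, so that its error on $\mathcal X$ is at most $\kappa\nu/(2m)$. The agents take a network sum and subtract $\kappa\nu/2$. This gives public affine functions $\tilde a,\tilde r$ with
$$
a-\kappa\nu\le\tilde a\le a,\qquad r-\kappa\nu\le\tilde r\le r\qquad\text{on }\mathcal X. \tag{7}
$$

---

**Algorithm 1. Sketched Distributed Primal-Dual Algorithm.**

**Input:** a level $\gamma$. Set $w\equiv1$ and $y^j=\hat y^j=0$ for all $j$. Repeat the following step.

1. Let $x$ be the mean of $\mu$. Each agent evaluates its functions at $x$.
2. Make draws at the scales $\beta=2^{-c}k/\nu,\ 2^{1-c}k/\nu,\dots$. Stop when a draw contains more than $k$ light indices, or when $\beta=k/\nu$. Keep this $\beta$ and put $u=k/\beta$, so that $u\ge\nu$.
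3. Compute $\tilde a$.
4. Make one more independent draw $H$ at scale $\beta$, and compute $\tilde r$ from it.
5. *Averaging step.* If $\tilde a(x)\le-2\kappa u$, record $x$ with weight $\alpha=\theta\beta$. Add $\alpha\eta^j(x)$ to every $y^j$ by updating the local shares. Then set $\hat y^j=y^j$ for $j\in H$, using one network sum.
6. *Cutting step.* Otherwise, compute the standard deviation of $\tilde a$ under $\mu$.
   - If it is at least $20\kappa u$, multiply $w$ by the indicator of $\{\tilde a\le0\}$ (a *hard cut*).
   - If it is smaller, multiply $w$ by $\exp\big(-(40c\,\tilde a+13\,\tilde r_+)/u\big)$ (a *soft cut*).

**Output:** after $R$ averaging steps, return the weighted average $\bar x$ of the recorded points. Return "fail" if, before that, $T$ cutting steps occur or $w$ vanishes almost everywhere.

---

Both cuts preserve log-concavity. The scale, the heavy set, $\tilde a$ and the type of the step are all determined before the draw in line 4.

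The numbers $P,U,1/\nu,k,R,T$, $\operatorname{diam}\Lambda_j$, $\|y^j\|$, $\|v^j\|$ and $\max_{\mathcal X}|\tilde a|$ are always at most $(ce^\ell)^{C_0}$, where $C_0$ is an absolute constant independent of $C$. We may therefore take $C$ so large that, throughout every run,
$$
\begin{gathered}
2^{-c}\frac k\nu\sum_j|v^j|<1,\qquad 1+2\log(1+\|y^j\|\operatorname{diam}\Lambda_j)\le c,\\
\log\frac{2U}\nu\le c,\qquad \log\Big(1+\frac T\nu\max_{\mathcal X}|\tilde a|\Big)\le c.
\end{gathered}\tag{8}
$$

**Remark 1.** We do not rely on the convergence theorem of [1], which needs an additional hypothesis. Take $m=n=1$, $\mathcal X=[-1,1]$, $f=0$ and the single constraint $x=0$. The iteration of [1] becomes $x^+=P_{\mathcal X}(x-\alpha\lambda)$, $\lambda^+=\lambda+\alpha x$. It multiplies $x^2+\lambda^2$ by $1+\alpha^2$ whenever $|x^+|<1$. From a nonzero start it therefore cannot converge to the unique saddle point $(0,0)$.

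## 3 Main Results

**Theorem 1.** Under Assumption 2, for each of the problems (1) and (2), there is a randomized protocol after which, with probability at least $1-\delta$, all agents hold the same $\varepsilon$-solution. It uses $\tilde O(n)$ network sums, each of size $\tilde O(n+p/n)$. Consequently:

1. On a known, fixed, strongly connected digraph it sends $\tilde O\big(m(n^2+p)\big)$ bits in total.
2. Under Assumption 1, with messages of at most $b$ bits, it takes $\tilde O\big(m^2B\,(n+(n^2+p)/b)\big)$ rounds.

In part 1 of the next theorem we use the usual message-passing model. Messages are nonempty bit strings, an agent acts at the start or upon receiving a message, and timing carries no information.

**Theorem 2.** Let $m\ge2$ and $n\ge1$, and let $p$ exceed an absolute constant. Consider the instances of (1) with affine data, a Slater point, $q=0$, $\mathcal X=[0,2]^n$ and $L=20mp$. Suppose that a randomized protocol gives a designated agent a $\frac13$-solution of every such instance with probability at least $2/3$. Then, in the worst case:

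1. It sends $\Omega(mp/\log m)$ bits, even on the complete graph.
2. With messages of at most $b$ bits, it takes $\Omega(Bp/b)$ rounds on some graph sequence satisfying Assumption 1.

**Remark 2.** On these instances $\ell=O(\log(mnp))$. For $p\ge n^2$, the bit complexity on a fixed network is therefore $\tilde\Theta(mp)$. If also $m$ is fixed and $b\le p/n$, the round complexity on time-varying networks is $\tilde\Theta(Bp/b)$. We do not prove that the term $n^2$ is necessary. That term is already present in the unconstrained protocol of [6].

### 3.1 Convergence Analysis

We analyze the *exact run*, in which every draw is returned correctly. The first lemma shows that the implemented run agrees with it. The second shows that the outdated copies $\hat y^j$ remain accurate.

**Lemma 4.** A draw can be implemented with two network sums of size $O(kc^3)$ so that the following holds with probability at least $1-\frac12e^{-c/20}$. The implemented run coincides with the exact run, and at every step
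$$
\sum_{j\text{ light}}\|v^j\|\le16u,\qquad r(x)\ge\frac u{12}. \tag{9}
$$

**Lemma 5.** With probability at least $1-\frac12e^{-c/20}$, at the start of every step of the exact run,
$$
\|W_j(y^j-\hat y^j)\|\le4\theta c\qquad\text{for all }j. \tag{10}
$$

The proofs are in Appendices A and B. Call a run *good* if the conclusions of both lemmas hold.

**Proof of Theorem 1.** The proof has five steps.

**Step 1: If a good run returns $\bar x$, then $F(\bar x)\le\gamma+\nu$.**

Let $A$ be the total recorded weight, and consider the potential
$$
\Psi=\sum_j\psi_j(y^j)-\gamma A.
$$
It starts at $0$ and changes only in averaging steps. Fix such a step and write $\eta^j=\eta^j(x)$. The change in the $j$th term is
$$
\alpha\int_0^1\big\langle\nabla\psi_j(y^j+t\alpha\eta^j),\eta^j\big\rangle\,dt .
$$
For heavy $j$, the integrand is at most $\sigma_j(\eta^j)=\langle\lambda^j,\eta^j\rangle$.

For light $j$, we have $\alpha\|v^j\|\le2\theta$. Together with (10), this gives
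$$
\|W_j(y^j+t\alpha\eta^j-\hat y^j)\|\le8\theta c\le\tfrac14 .
$$
By Lemma 3(2), the integrand is at most $\langle\lambda^j,\eta^j\rangle+40\theta c\|v^j\|$.

The test in line 5 and (7) imply $a(x)\le-\kappa u$. Summing over $j$ and using (9), the change in $\Psi$ is at most
$$
\alpha\big(a(x)+640\,\theta c\,u\big)\le-\frac{\alpha\kappa u}2=-\frac{\theta\kappa k}2 .
$$
After $R$ averaging steps, $\Psi\le-Pc$. Lemma 3(3) and (8) then give $\sum_j\sigma_j(y^j)\le\gamma A$.

Now $y^j=A(\bar h^j,1)$, where $\bar h^j$ is the weighted average of the values $\tilde h^j$ at the recorded points. Since $|\bar h^j|\le mL$, (3) yields $\sum_j\phi_j(\bar h^j)\le\gamma$. Replacing the rounded values by the true ones increases this sum by at most $\nu$. Jensen's inequality for the $h^j$ and Assumption 2(4) give $F(\bar x)\le\gamma+\nu$.

**Step 2: In a good run, every cutting step multiplies $\int w$ by at most $0.9$.**

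Integrals are taken against the uniform distribution on $\mathcal X$, so initially $\int w=1$. In a cutting step, the mean of $\tilde a$ under $\mu$ is $\tilde a(x)>-2\kappa u$.

For a hard cut, the standard deviation is at least $20\kappa u$. Lemma 2(1) gives
$$
\mu(\tilde a>0)\ge\frac1e-\frac1{10}>\frac14 .
$$

For a soft cut, the function $-40c\,\tilde a/u$ has mean less than $0.002$ and standard deviation less than $0.02$. Let $V$ be this function minus its mean. Lemma 2(2) gives $\mathbb E_\mu|e^V-1|\le0.1$.

By (7) and (9), $\tilde r(x)\ge u/13$. Since $\tilde r$ is affine, Lemma 2(1) shows that $13\tilde r_+/u\ge1$ on a set of $\mu$-measure at least $1/e$. The factor by which $\int w$ changes is therefore at most
$$
e^{0.002}\Big(\mathbb E_\mu|e^V-1|+\mathbb E_\mu e^{-13\tilde r_+/u}\Big)
\le e^{0.002}\Big(0.1+1-\frac1e\Big(1-\frac1e\Big)\Big)<0.9 .
$$

**Step 3: If $F^*\le\gamma-3\nu$, the algorithm returns a point with probability at least $1/2$.**

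Let $x^*$ be a minimizer of $F$ and put
$$
\mathcal Z=x^*+\frac{\nu}{2U}(\mathcal X-x^*).
$$
By convexity, $F\le\gamma-2\nu$ on $\mathcal Z$. By (8), $\mathcal Z$ has uniform measure at least $e^{-nc}$.

Consider any step of the exact run, and let $\mathbb E'$ denote expectation conditional on everything before line 4. Each light index enters the draw with probability $\pi_j$, so
$$
\mathbb E'\,r(z)_+\le\nu+\frac13\sum_{j\text{ light}}\|W_j\eta^j(z)\| .
$$
Apply Lemma 3(1) at $\hat y^j$ to the light indices, and use $\lambda^j\in\Lambda_j$ for the heavy ones. With (7) and (4), we obtain
$$
\tilde a(z)+\mathbb E'\,\tilde r(z)_+\le\sum_j\sigma_j(\eta^j(z))-\gamma+\nu\le F(z)-\gamma+2\nu\le0\qquad(z\in\mathcal Z). \tag{11}
$$
In particular, $\tilde a\le0$ on $\mathcal Z$, so hard cuts do not change $w$ there.

If step $t$ is a soft cut, let $X_t$ and $Y_t$ be the averages over $\mathcal Z$ of $-\tilde a/u$ and $\tilde r_+/u$. Otherwise put $X_t=Y_t=0$. Both are nonnegative, $X_t$ is determined before line 4, and (11) gives $\mathbb E'Y_t\le X_t$.

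The $Y_t$ may have heavy tails, so we normalize them. Put $S_t=1+X_1+\dots+X_t$, and let $S$ be its final value. By (8), $\log S\le c$. Since $X_t/S_t\le\log(S_t/S_{t-1})$,
$$
\mathbb E\,\frac{\sum_tY_t}{S}\le\mathbb E\sum_t\frac{Y_t}{S_t}\le\mathbb E\sum_t\frac{X_t}{S_t}\le\mathbb E\log S\le c .
$$
By Markov's inequality, $\sum_tY_t\le3cS$ with probability at least $2/3$. On this event, the average of $\log w$ over $\mathcal Z$ at the end of the run is
$$
\sum_t(40cX_t-13Y_t)\ge40c(S-1)-39cS\ge-39c .
$$
Jensen's inequality gives
$$
\int w\ge e^{-nc-39c}>0.9^{\,T}.
$$
If the run is also good, Step 2 shows that it does not fail. The probability of returning a point is thus at least $2/3-e^{-c/20}\ge1/2$.

**Step 4: Solution of (2) and its cost.**

Start with $\gamma_-=-U$, $\gamma_+=U$ and any public point of $\mathcal X$. Run Algorithm 1 independently $c$ times at the midpoint $\gamma$. If some run returns a point, keep that point and set $\gamma_+=\gamma$. Otherwise set $\gamma_-=\gamma$. Stop when $\gamma_+-\gamma_-\le\nu$, which takes at most $2c$ levels.

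By Steps 1 and 3, except with probability at most
$$
2c\,2^{-c}+2c^2e^{-c/20}\le\delta/2,
$$
the kept point always has $F\le\gamma_++\nu$, and $F^*>\gamma_--3\nu$ throughout. The final point then has $F\le F^*+5\nu=F^*+\varepsilon$.

There are at most $2c^2$ runs. Since $P/k\le n$, each has at most $R+T=\tilde O(n)$ steps. A step uses:

- at most $c+2$ draws, each consisting of two sums of size $O(kc^3)$;
- two sums of $n+1$ coefficients, for $\tilde a$ and $\tilde r$;
- at most one sum of the shares of $y^j$, $j\in H$.

The implementation in Appendix A enforces $|H|=O(kc)$ and $G_j\le c$. In particular $1/\pi_j\le2^c$ for $j\in H$, so every rounded coefficient has $O(c)$ bits. The shares of $y^j$ are $O(c)$-bit integer multiples of a public unit, because each weight is an integer multiple of $\theta2^{-c}k/\nu$. Hence there are $\tilde O(n)$ sums, each of size $\tilde O(n+k)=\tilde O(n+p/n)$.

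**Step 5: Reduction of (1) to (2).**

Let $h^E(x)\in\mathbb R^q$ be the vector of equality functions. It ranges in a linear subspace of dimension $d\le n+1$. Choose public independent uniform sign vectors $s_1,\dots,s_{q'}\in\{\pm1\}^q$, where $q'=O(n+\log(1/\delta))$.

We use the following fact [21, Theorem 4.6.1]. A $q'\times d$ matrix with independent, centered, isotropic rows of bounded subgaussian norm has smallest singular value at least $\sqrt{q'}-O(\sqrt d+t)$, with probability at least $1-2e^{-t^2}$. Apply it to the coordinates of the projected $s_l$ in an orthonormal basis of the subspace. With probability at least $1-\delta/2$,
$$
\|h^E(x)\|\le2\max_l|\langle s_l,h^E(x)\rangle|\qquad\text{for all }x\in\mathcal X. \tag{12}
$$

Put $\Gamma=2(2mL+1)/\varepsilon$ and
$$
F(x)=f(x)+\Gamma\sum_{j=1}^ph^j(x)_++\Gamma\sum_{l=1}^{q'}|\langle s_l,h^E(x)\rangle| .
$$
This is an instance of (2) with $1+p+q'$ terms, and forming it needs no communication. Its logarithmic parameter is $O(\ell)$.

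Since $F^*\le f^*$, the point from Step 4 satisfies $F(x)\le f^*+\varepsilon$. Hence $f(x)\le f^*+\varepsilon$, and the penalties total at most $2mL+1$. Each $h^j(x)_+$ and each $|\langle s_l,h^E(x)\rangle|$ is therefore at most $\varepsilon/2$. By (12), $x$ is an $\varepsilon$-solution of (1). The two network bounds follow from Lemma 1. ∎

**Proof of Theorem 2.** In the disjointness problem, Alice and Bob hold $\chi,\chi'\in\{0,1\}^p$ and must decide whether $\chi_j=\chi'_j=1$ for some $j$. With shared randomness and any fixed error probability below $1/2$, this takes $\Omega(p)$ bits [22].

**Step 1: The instances.** For integer vectors $d_1,\dots,d_m$ with $\sum_id_i=\chi+\chi'-\mathbf 1$, put
$$
f_i(x)=\frac{x_1}m,\qquad h_i^j(x)=d_i^j-\frac{x_1}m .
$$
The constraints are $x_1\ge\chi_j+\chi'_j-1$, and $\frac32\mathbf 1$ is a Slater point. A $\frac13$-solution has $x_1\le1/3$ if the sets are disjoint, and $x_1\ge2/3$ otherwise. It therefore decides disjointness.

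**Step 2: Hiding Alice among the agents.** The players publicly choose independent uniform vectors $\omega_1,\dots,\omega_{m-1}$ in $\{1,\dots,20p\}^p$, and a uniform index $I\in\{1,\dots,m-1\}$. They set
$$
d_I=\omega_I+\chi,\qquad d_i=\omega_i\quad(i\ne I,\ i<m),\qquad d_m=\chi'-\mathbf 1-\sum_{i<m}\omega_i .
$$
All local functions are bounded by $20mp$. Alice simulates agent $I$, and Bob simulates the others.

Suppose the protocol sends at most $Q$ bits. Fix $\chi,\chi'$, and compare this experiment with one in which $d_i=\omega_i$ for all $i<m$ and $d_m=\chi+\chi'-\mathbf 1-\sum_{i<m}d_i$. The two laws of $(I,d_1,\dots,d_m)$ differ in total variation by at most $p/(20p)=1/20$.

In the second experiment, $I$ is independent of the instance. The expected number of bits sent or received by agent $I$ is then at most $2Q/(m-1)$. By Markov's inequality, in the first experiment this number exceeds $40Q/(m-1)$ with probability at most $1/10$.

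The players relay the messages of agent $I$, together with their addresses and lengths, and abort if this threshold is exceeded. They decide disjointness with error at most $1/3+1/10<1/2$, using $O(1+Q\log m/(m-1))$ bits. This proves part 1.

**Step 3: Rounds.** Keep agents $2,\dots,m$ completely connected. Connect agent $1$ to agent $2$, in both directions, only at rounds $B,2B,\dots$. Assumption 1 holds. Use the instances above with $I=1$. The players can simulate $N$ rounds with $O(1+bN/B)$ bits, so $N=\Omega(Bp/b)$. ∎

## 4 Example

Suppose that $p$ samples have $n$ features in total. Agent $i$ holds the block $d_i^j$ of the feature vector of sample $j$, and $x_{(i)}$ denotes the corresponding block of the model. The training problem is
$$
\min_{x\in\mathcal X}\ \sum_{i=1}^mf_i(x)+\sum_{j=1}^p\phi_j\Big(\sum_{i=1}^m\langle d_i^j,x_{(i)}\rangle\Big),
$$
where the $f_i$ are convex regularizers. This is an instance of (2). It includes the logistic and hinge losses, after binary labels have been announced with $p$ bits. It also includes the absolute and quantile losses, with the response absorbed into one agent's affine share.

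Each full-gradient iteration sums $p$ predictions over the network. Theorem 1 solves the whole problem, however ill-conditioned, with $\tilde O(n^2+p)$ bits per agent on average over a fixed network. When $p=n^2$, the data matrix has $n^3$ entries, and the direct cutting-plane protocol also transmits about $n^3$ numbers per agent. Our protocol transmits $\tilde O(n^2)$ bits per agent, which is the cost of one full-gradient iteration up to logarithms.

## 5 Conclusion

Coupled constraints and coupled convex losses add only polylogarithmically many bits per agent and per term to the $\tilde O(n^2)$ cost of distributed convex minimization. This dependence on $p$ is optimal up to logarithms.

The result concerns communication only. Each agent still evaluates all of its local functions at each step, and we have not optimized the large constants and logarithmic factors. We leave open whether the term $n^2$ is necessary, and what the best dependence on $m$ is in time-varying networks. It would also be interesting to obtain a similar additive bound for coupled semidefinite constraints.

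## Appendix A. Proof of Lemma 4

**Part (a): The search for the scale.** Fix a step of the exact run. Let $M(\beta)$ be the sum of $\pi_j$ over the light indices at scale $\beta$. Doubling $\beta$ at most doubles each $\pi_j$, so $M(2\beta)\le2M(\beta)$. An index that becomes heavy had $\pi_j=1/2$ before the doubling. Hence at most $2M(\beta)$ indices become heavy.

For a draw at scale $\beta$, put $z^j=\beta2^{G_j}v^j$. Let $N$ be the number of light indices drawn, and let
$$
E=\sum_{j\text{ light}}\min\{1,|z^j|^2\}.
$$
For a light index, with $t=\beta|v^j|$,
$$
\mathbb E\min\{1,|z^j|^2\}=\pi_j+\sum_{d:\ t2^d<1}2^{-d-1}t^24^d\le\pi_j+t\le3\pi_j .
$$
Thus $\mathbb EN=M$ and $\mathbb EE\le3M$. Both $N$ and $E$ are sums of independent variables in $[0,1]$. By Chernoff's bounds, each of the following implications fails with probability at most $e^{-k/16}\le e^{-c/16}$:
$$
\begin{aligned}
M>2k&\Rightarrow N>k, &\qquad M<k/2&\Rightarrow N\le k,\\
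M\ge k/2&\Rightarrow N\ge k/4, & M\le4k&\Rightarrow E\le24k .
\end{aligned}\tag{13}
$$

Assume that (13) holds for every draw of the step. At the first scale, (8) shows that all indices are light and $M<1$. Whenever the search continues, $M\le2k$. By induction, at every scale visited we have $M\le4k$, and at most $4kc$ indices are heavy. Every draw of the step therefore satisfies
$$
\sum_j\min\{1,|z^j|^2\}\le K:=28kc . \tag{14}
$$

At the final scale, (5) and $\|v\|\le2|v|$ give
$$
\sum_{j\text{ light}}\|v^j\|\le\frac{4M}\beta\le16u .
$$
For the draw in line 4, (5) and (6) give $r(x)\ge\nu+N/(3\beta)$. If $\beta=k/\nu$, then $r(x)\ge\nu=u$. Otherwise the search stopped because more than $k$ light indices were drawn, so $M\ge k/2$. The draw in line 4 then has $N\ge k/4$, and $r(x)\ge u/12$. This proves (9).

**Part (b): Implementing a draw.** The run is abandoned, with output "fail", if some $G_j>c$. This has probability at most $P2^{-c}$ per draw. The vector $z^j$ is the sum of the local vectors $\beta2^{G_j}W_j(\tilde h_i^j,1/m)$.

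We apply CountSketch [17]. Assign each index an independent public random sign and an independent uniform bucket among $160K$ buckets. Each agent forms the signed sum of its local vectors in each bucket, and rounds both coordinates to multiples of $1/(12m)$. The agents make $c$ independent copies of this sketch and add them over the network. This sum has $O(Kc)$ entries of $O(c)$ bits, so its size is $O(kc^3)$.

In one copy, estimate a coordinate of $z^j$ by the sign of $j$ times the content of its bucket. Suppose that (14) holds. Let $K_1$ count the indices $j'$ with $|z^{j'}|\ge1$, and let $K_2$ be the sum of $|z^{j'}|^2$ over the others. Then $K_1+K_2\le K$.

Another index of the first kind falls in the bucket of $j$ with probability at most $K_1/(160K)$. The contribution of the remaining indices other than $j$ has mean zero and variance at most $K_2/(160K)$. By Chebyshev's inequality, the error before rounding exceeds $1/4$ with probability at most
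$$
\frac{K_1+16K_2}{160K}\le\frac1{10}.
$$
Rounding adds at most $1/12$. Take the median of the $c$ copies. By Hoeffding's inequality, all $2P$ coordinates are estimated within $1/3$, except with probability at most $2Pe^{-c/4}$.

Let $J$ consist of the indices whose estimated maximum norm is at least $2/3$. If the estimates are accurate, then $H\subseteq J$, and every $j\in J$ has $|z^j|\ge1/3$. By (14), $|J|\le9K$. The run is abandoned if $J$ is larger.

A second network sum reveals $\tilde h^j$ exactly for $j\in J$. Each agent then computes $v^j$ for these indices and recovers $H$, the heavy set, and the probabilities $\pi_j$ for $j\in H$.

**Part (c): The failure probability.** A run has at most $(R+T)(c+2)$ draws. The total failure probability is at most
$$
(R+T)(c+2)\big(4e^{-c/16}+P2^{-c}+2Pe^{-c/4}\big)\le\tfrac12e^{-c/20}
$$
when $C$ is large enough. ∎

## Appendix B. Proof of Lemma 5

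Fix an index $j$ and a starting step $t_0$. Over the averaging steps from $t_0$ onward, form the running product of
$$
e^{\pi_j}\,\mathbf 1\{j\notin H\},
$$
where $H$ is the draw in line 4. The type of the step and $\pi_j$ are fixed before this draw, and $e^{\pi}(1-\pi)\le1$. The product is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^c$ with probability at most $e^{-c}$.

Take a union bound over $j$ and $t_0$. Except with probability $P(R+T)e^{-c}\le\frac12e^{-c/20}$, the sum of $\pi_j$ is at most $c$ over every sequence of consecutive averaging steps in which $\hat y^j$ is not refreshed.

Consider the averaging steps since the last refresh of $\hat y^j$, or since the start if there was none. During these steps $W_j$ is constant, and $j$ is light because heavy indices are always drawn. By (5), each step adds to $W_j(y^j-\hat y^j)$ a vector of norm
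$$
\alpha\|v^j\|\le2\theta\beta|v^j|\le4\theta\pi_j .
$$
Summing gives (10). ∎
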